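# Tree-compositions and a four-point criterion for uncrossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Király proved that a crossing family which separates a set contains a tree-composition of it. We prove this for the larger class of *locally uncrossable* families, in which each crossing pair may satisfy any one of six closure rules. These are exactly the families in which, after any contraction, every separated interval order is separated by a cross-free subfamily. In particular, this property is decided by the contractions to four points. The formula for the full truncation and the feasibility theorem for submodular flows extend to a matching class of set functions, provided that their base-polyhedra are non-empty.

## 1 Introduction

Frank [5] used tree-compositions to describe the obstacles to feasibility for the submodular flows of Edmonds and Giles [2]. Frank and Király [6] derived this description from a theorem on set families: a separating crossing family contains a tree-composition. Our aim is to determine how far the closure under intersection and union can be weakened.

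Theorem 2.1 gives a condition on crossing pairs that is necessary and sufficient for a stronger conclusion to hold in a family and all its contractions. For the original conclusion, its first four alternatives form the weakest sufficient rule that mentions only the intersection, the union, the two differences and their complements (Proposition 2.6).

Two special cases were within reach of earlier work.

- For crossing families, the stronger conclusion follows from the uncrossing technique of [2].
- For families closed under complementation, cross-free separating subfamilies go back to Gomory and Hu [8]. Here our condition is pliability in the sense of Bansal, Cheriyan, Grout and Ibrahimpur [1], required for crossing pairs. The separation statement then follows from the splinter lemma of Elbracht, Kneip and Teegen [3].

Neither argument applies directly in general. Our exchanges can cycle, so the usual potential function is not available. The splinter condition can fail for ordered pairs even in a crossing family.

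We borrow the reduction of uncrossing to a chain and one further set from Karzanov [10], as presented by Hirai [9]. The main new step is Lemma 2.3, which settles the reduced case. Sections 3 and 4 apply the theorem by the arguments of [6] and [2]. For general accounts of deducing integrality from cross-free or laminar dual solutions, see [11] and [7]. Section 5 treats a natural class of cut families that need be neither crossing nor closed under complementation.

### 1.1 Definitions

The ground set $V$ is finite, $\overline X=V-X$, and families consist of non-empty proper subsets of $V$. The **sides** of $X$ are $X$ and $\overline X$. A set is **non-trivial** if both sides have at least two elements.

A set $X$ **splits** $Y$ if $Y\cap X$ and $Y-X$ are non-empty, and it **crosses** $Y$ if it splits both sides of $Y$. Sets with disjoint sides do not cross, so

$$\text{if $X$ does not split $Y$ and $X'$ does not split $\overline Y$, then $X$ and $X'$ do not cross.}\tag{1}$$

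A family is **cross-free** if no two members cross. It is a **crossing family** if it contains the intersection and the union of each crossing pair of members. We write $\mathcal F_Y$ for the family of members of $\mathcal F$ that do not cross $Y$.

For a partition $\mathcal P$ of $V$, the **contraction** $\mathcal F/\mathcal P$ consists of the members of $\mathcal F$ that are unions of classes. We also regard it as a family on the set of classes. The family $\mathcal F$ is one of its own contractions.

A **$t\overline s$-set** contains $t$ and avoids $s$. A family **separates** a relation $\prec$ if it has a $t\overline s$-set whenever $s\prec t$. It **separates** a set $\emptyset\ne Z\subsetneq V$ if it has a $t\overline s$-set for all $t\in Z$ and $s\notin Z$. An **interval order** is an irreflexive relation for which the sets $\Gamma(s)=\{t:s\prec t\}$ form a chain. Linear orders are examples.

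Take an oriented tree whose nodes are the classes of a partition of $\overline Z$ and those of a partition of $Z$, with every edge leading from the former to the latter. For each edge, delete it and form the union of the classes in the component of its head. The resulting family is a **tree-composition** of $Z$.

**Theorem 1.1** (Frank and Király [6, Theorem 2.1]). *A crossing family separating $Z$ contains a tree-composition of $Z$. The tree-compositions of $Z$ are exactly the inclusion-minimal cross-free families separating $Z$.*

We use only the second statement.

Let $[X]$ be the characteristic vector of $X$ modulo constant vectors, so that $[\overline X]=-[X]$. Differences $w(t)-w(s)$ are well defined for vectors taken modulo constants. Let $N(\mathcal F)$ be the set of non-negative integer combinations of the vectors $[X]$ with $X\in\mathcal F$. A tree-composition $\mathcal T$ of $Z$ satisfies $\sum_{X\in\mathcal T}[X]=[Z]$, because the head of a tree edge lies in exactly one more member than its tail.

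For an ordered crossing pair $(A,B)$ we always write

$$I=A\cap B,\qquad U=A\cup B,\qquad P=A-B,\qquad Q=B-A.$$

We call $\mathcal F$ **locally uncrossable** if, for every crossing pair of its members, it includes at least one of the following lists.

- **(R1)** $\{I,U\}$
- **(R2)** $\{I,P\}$ or $\{I,Q\}$
- **(R3)** $\{U,\overline Q\}$ or $\{U,\overline P\}$
- **(R4)** $\{P,\overline Q\}$ or $\{Q,\overline P\}$
- **(R5)** $\{I,\overline P,\overline Q,P\cup Q\}$
- **(R6)** $\{U,P,Q,\overline{P\cup Q}\}$

Crossing families are those in which (R1) always holds. Local uncrossability is preserved by contraction. It is also preserved by complementing all members, which exchanges (R2) with (R3) and (R5) with (R6).

The first four rules correspond to the identities

$$[A]+[B]=[I]+[U],\qquad [A]=[I]+[P]=[U]+[\overline Q]=[B]+[P]+[\overline Q]\tag{2}$$

and to those obtained by exchanging $A$ and $B$. These replacements can cycle. On $\{1,\dots,5\}$, in the presence of the sets $34$ and $145$, one may replace $123$ by $3$ and $12$, and then $12$ by $1245$ and $123$.

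## 2 The main result

**Theorem 2.1.** *The following are equivalent for a family $\mathcal F$ on a finite set.*

*(a) $\mathcal F$ is locally uncrossable.*

*(b) For every contraction $\mathcal H$ of $\mathcal F$ and every $w\in N(\mathcal H)$, there is a cross-free $\mathcal C\subseteq\mathcal H$ with $w\in N(\mathcal C)$.*

*(c) For every contraction $\mathcal H$ of $\mathcal F$, each interval order separated by $\mathcal H$ is separated by a cross-free subfamily of $\mathcal H$.*

*(d) Statement (c) holds for contractions to four points and linear orders.*

*Moreover, a locally uncrossable family contains a tree-composition of every set that it separates. For a chain of such sets, the tree-compositions can be chosen so that their union is cross-free.*

**Proof.** Most of the work lies in (a) $\Rightarrow$ (b). Let $\mathcal F$ be locally uncrossable and put $N_Y=N(\mathcal F_Y)$. The first claim is read off from the lists.

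**Claim 2.2.** *Let $(A,B)$ be a crossing pair of members.*

*(i) If $U,P\notin\mathcal F$, then $\mathcal F$ includes $\{I,Q\}$, $\{Q,\overline P\}$ or the list (R5).*

*(ii) If $I,\overline Q\notin\mathcal F$, then $\mathcal F$ includes $\{U,\overline P\}$, $\{Q,\overline P\}$ or the list (R6).*

*(iii) If $I,P\notin\mathcal F$, then $U\in\mathcal F$ or $Q\in\mathcal F$.*

*(iv) One of the partitions $\{U\}$, $\{P,B\}$, $\{Q,A\}$, $\{I,P\cup Q\}$ of $U$ consists of members.*

The main lemma finds a non-trivial set along which the problem can be divided.

**Lemma 2.3.** *Let $C\in\mathcal F$ have two elements. Let $D_1,\dots,D_m$ be pairwise non-crossing members, each of which crosses $C$. Here $m\ge1$ and repetitions are allowed. Then $w=[C]+\sum_j[D_j]$ lies in $N_Y$ for some non-trivial set $Y$.*

**Proof.** We omit braces and union signs, so that $xL=\{x\}\cup L$. Trivial members belong to every $\mathcal F_Y$.

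Suppose that no suitable $Y$ exists, and put $\mathcal D=\{D_1,\dots,D_m\}$. Since $C$ and the $D_j$ are non-trivial,

$$[C]+[D]\notin N_D,\ \text{ and hence }\ [C]\notin N_D,\quad\text{for every }D\in\mathcal D,\tag{3}$$

$$[D^*]\notin N_C\quad\text{for some }D^*\in\mathcal D.\tag{4}$$

No set listed in (R1)–(R4) crosses $A$ or $B$. Thus (2), (3) and (4) exclude these four rules for the pair $(C,D^*)$. So (R5) or (R6) holds, and one of the two singletons in $C$ is a member. By (3) they are not both members. We may therefore write

$$C=xy,\qquad x\in\mathcal F,\qquad y\notin\mathcal F,\qquad R=V-C.$$

For $D\in\mathcal D$, let $xL_D$ be the side of $D$ containing $x$, where $\emptyset\ne L_D\subsetneq R$. These sides contain $x$, avoid $y$ and do not cross, so the sets $L_D$ form a chain. We record three facts about $D\in\mathcal D$ and $L=L_D$.

**(F1)** *$xyL\notin\mathcal F$.*

Indeed, $[C]+[D]=[x]+[xyL]$ if $D=xL$, and $[C]=[x]+[xyL]+[D]$ if $D=\overline{xL}$. In either case $xyL\in\mathcal F$ would contradict (3).

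**(F2)** *If $D=xL$, then $L\in\mathcal F$, or else $\overline y,\overline L,yL\in\mathcal F$.*

This is Claim 2.2(i) for $(C,D)$, where $U=xyL$, $P=y$ and $Q=L$. Note that

$$[xL]=[x]+[L]=[x]+[\overline y]+[yL].\tag{5}$$

**(F3)** *If $D=\overline{xL}$, then $\overline L$ or $R-L$ is a member. If also $\overline x\notin\mathcal F$, then $\overline L$, $R-L$ and $yL$ are all members.*

This is Claim 2.2(ii) for $(C,D)$, where $I=y$, $\overline Q=xyL$, $P=x$ and $U=\overline L$.

In each of the two cases below we choose $Y=yL$, with $L$ in the chain, and show that $[C]$ and all $[D]$ lie in $N_Y$. Such a $Y$ is non-trivial, so this gives the required contradiction.

**Case 1: $\overline x\notin\mathcal F$ and some member of $\mathcal D$ contains $y$.**

Choose such a member $D_0=\overline{xL}$ with $L$ maximal, and put $Y=yL$. By (F3), the sets $x,Y,\overline L,R-L$ belong to $\mathcal F_Y$. Hence $N_Y$ contains

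$$[y]=[Y]+[\overline L],\qquad -[x]=[Y]+[R-L],\qquad -[Y]=[x]+[R-L],$$

and also $[C]=[x]+[y]$. Let $D\in\mathcal D$ and $L'=L_D$.

If $y\in D$, then $L'\subseteq L$. So $\overline{L'}\in\mathcal F_Y$ by (F3), and $[D]=[\overline{L'}]-[x]\in N_Y$.

Now let $D=xL'$. The set $yL'$ does not cross $Y$. Hence (F2) and (5) give $[D]\in N_Y$, unless $L'\in\mathcal F$ and $M=L'-L$ is non-empty. Assume that we are in this remaining situation.

The pair $(Y,D)$ is crossing, with $I=L$, $P=y$ and $U=xyL'$. By (F1) and Claim 2.2(i), $L$ or $\overline y$ is a member. Since $[L]=[Y]-[y]$ and $\pm[Y]\in N_Y$, both $[L]$ and $-[y]$ lie in $N_Y$.

The pair $(Y,L')$ is also crossing, with $P=y$, $Q=M$ and $U=yL'$. If $yL'$ or $M$ is a member, then

$$[D]=[x]+[yL']-[y]=[x]+[L]+[M]$$

lies in $N_Y$. Otherwise Claim 2.2(i) gives (R5), so $\overline M,yM\in\mathcal F$. Neither set crosses $D_0$, because $yM\subseteq D_0$. Then $[C]=[x]+[yM]+[\overline M]\in N_{D_0}$, contrary to (3).

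**Case 2: $\overline x\in\mathcal F$ or no member of $\mathcal D$ contains $y$.**

Put $L=L_{D^*}$ and $Y=yL$. If $y\in D^*$, then $\overline x\in\mathcal F$, and (F3) shows that

$$[D^*]=[\overline x]+[\overline L]=[\overline x]+[C]+[R-L]$$

lies in $N_C$, contrary to (4). So $D^*=xL$, and $L\notin\mathcal F$ by (4) and (5). By (F2), the sets $\overline y,\overline L,Y$ belong to $\mathcal F_Y$. Their vectors sum to zero, so $N_Y$ contains $\pm[y]$, $\pm[L]$ and $\pm[Y]$. It therefore contains $[C]$. Let $D\in\mathcal D$ and $L'=L_D$.

If $L'\supseteq L$, the pair $(Y,D)$ is crossing and $\{I,P\}=\{L,y\}$. Neither of these sets is a member, so $U$ or $Q$ is a member by Claim 2.2(iii). Hence $[D]=[U]-[P]=[Q]+[I]\in N_Y$.

If $L'\subsetneq L$ and $D=xL'$, then $[D]\in N_Y$ by (F2) and (5).

Finally, let $L'\subsetneq L$ and $D=\overline{xL'}$, so that $\overline x\in\mathcal F$. Put $M=L-L'$. The crossing pair $(Y,D)$ has

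$$I=yM,\qquad P=L',\qquad \overline Q=xyL,\qquad U=\overline x.$$

If $I$ or $\overline P$ is a member, then $[D]=[I]+[U]-[Y]=[U]+[\overline P]$ lies in $N_Y$. Otherwise (F1) and Claim 2.2(ii) give (R6). Thus $L'$ and $\overline{P\cup Q}=xyM$ are members. Then $[D^*]=[L']+[xyM]+[\overline y]\in N_C$, contrary to (4). $\square$

**Proof of (a) $\Rightarrow$ (b).** We use induction on $|V|$. For $|V|\le3$ no sets cross. Proper contractions are covered by the induction hypothesis, so let $\mathcal H=\mathcal F$. Call a vector *good* if it lies in $N(\mathcal C)$ for some cross-free $\mathcal C\subseteq\mathcal F$.

**Claim 2.4.** *If $Y$ is non-trivial, every $w\in N_Y$ is good.*

**Proof.** Write $w=w_1+w_2$, where $w_1$ uses members that do not split $Y$ and $w_2$ uses members that do not split $\overline Y$. Apply the induction hypothesis to $w_1$ with $Y$ contracted to a point, and to $w_2$ with $\overline Y$ contracted to a point. The union of the two resulting families is cross-free by (1). $\square$

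**Claim 2.5.** *Let $\mathcal D\subseteq\mathcal F/\mathcal P$ be cross-free and let $v\in N(\mathcal D)$. Suppose that a side of $C\in\mathcal F/\mathcal P$ consists of at most two classes of $\mathcal P$. Then $v+[C]\in N(\mathcal D')$ for some cross-free $\mathcal D'\subseteq\mathcal F/\mathcal P$.*

**Proof.** By induction we may assume that all classes are singletons. Write $v=\sum_j[D_j]$ with $D_j\in\mathcal D$. We may assume that $C$ crosses some $D_j$, so it has a side with exactly two elements.

If a non-trivial $D_j$ does not cross $C$, take $Y=D_j$. Otherwise obtain $Y$ by applying Lemma 2.3 to $C$ and the non-trivial $D_j$, after complementing all members if necessary. In both cases $v+[C]\in N_Y$, and Claim 2.4 applies. $\square$

It suffices to show that $w+[X]$ is good whenever $w$ is good and $X\in\mathcal F$. Here we use the reduction of [10].

Write $w=[C_1]+\dots+[C_m]$ with pairwise non-crossing members $C_i$. Fix $r\in V$ and let $W_i$ be the side of $C_i$ avoiding $r$. Any two of the $W_i$ are nested or disjoint. Number them so that $|W_1|\ge\dots\ge|W_m|$.

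Let $\mathcal P_i$ be the coarsest partition whose classes are split by none of $X,C_1,\dots,C_i$. None of $C_1,\dots,C_i$ splits $W_i$, so $W_i$ consists of at most two classes of $\mathcal P_i$. Start with $\mathcal D_0=\{X\}$ and apply Claim 2.5 for $i=1,\dots,m$. This gives cross-free families $\mathcal D_i\subseteq\mathcal F/\mathcal P_i$ with

$$[X]+[C_1]+\dots+[C_i]\in N(\mathcal D_i).$$

The case $i=m$ proves (b).

**Proof of (a) $\Rightarrow$ (c).** Since contraction preserves (a), we may take $\mathcal H=\mathcal F$.

Any union of members avoiding an element $s$ can be partitioned into members. Indeed, two such members that intersect are nested or crossing. We may replace them by the larger one, or by the partition in Claim 2.2(iv). This preserves the union and decreases the sum of the sizes.

Number the elements so that $\Gamma(s_1)\supseteq\dots\supseteq\Gamma(s_n)$. Choose a $t\overline{s_j}$-set in $\mathcal F$ for each $t\in\Gamma(s_j)$, and let $U_j$ be the union of these sets. Then

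$$w=\sum_{j=1}^n2^{\,n-j}[U_j]\in N(\mathcal F).\tag{6}$$

If $s_j\prec t$, then $t\in U_1\cap\dots\cap U_j$ and $s_j\notin U_j$. Therefore

$$w(t)-w(s_j)\ge2^{n-j}-\sum_{h>j}2^{n-h}>0.$$

The cross-free family that (b) provides for $w$ must consequently contain a $t\overline{s_j}$-set. This proves (c), which clearly implies (d).

**Proof that each of (b) and (d) implies (a).** Let $A,B\in\mathcal F$ cross, and contract $I,P,Q,\overline U$ to points $i,p,q,o$. The sets $A,B$ separate the linear orders

$$o\prec q\prec p\prec i\qquad\text{and}\qquad o\prec p\prec q\prec i.$$

These are the orders of the values of $2[A]+[B]$ and $[A]+2[B]$. Under either hypothesis, each order is separated by a cross-free subfamily of the contraction.

The two-element members of a cross-free family on four points all come from a single pairing of the points. Within a pair of this pairing, the only possible $t\overline s$-sets are $t$ and $\overline s$.

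If one of our two subfamilies uses the pairing $ip\,|\,qo$, then $\mathcal F$ contains one of $I,\overline P$ and one of $Q,U$. All four combinations occur in (R1)–(R4). The pairing $iq\,|\,po$ is symmetric.

Otherwise both subfamilies use $io\,|\,pq$. Then $\mathcal F$ contains one of $I,U$, one of $P,\overline Q$, and one of $Q,\overline P$. Suppose that (R1)–(R4) fail.

- If $I\in\mathcal F$, then $U,P,Q\notin\mathcal F$, so $\overline P,\overline Q\in\mathcal F$. The $p\overline o$-set in either subfamily must be $P\cup Q$. Thus (R5) holds.
- If $U\in\mathcal F$, then $I,\overline P,\overline Q\notin\mathcal F$, so $P,Q\in\mathcal F$. The $i\overline p$-set must be $\overline{P\cup Q}$. Thus (R6) holds.

For the last assertion of the theorem, let $Z_1\subset\dots\subset Z_k$ be separated by $\mathcal F$. Put $s\prec t$ if some $Z_j$ is a $t\overline s$-set. Each $\Gamma(s)$ is empty or one of the $Z_j$, so $\prec$ is an interval order. The cross-free subfamily given by (c) separates every $Z_j$. By Theorem 1.1 it contains a tree-composition of each. $\square$

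### 2.1 Sharpness

Rule (R5) cannot be omitted from the characterization. On $\{1,2,3,4\}$, the family $\{12,13,23,1,\overline2,\overline3\}$ satisfies only (R5) for the pair $(12,13)$, and it satisfies (R4) for the other two crossing pairs. Complementing its members gives an example for (R6).

We next consider the conclusion of Theorem 1.1 on its own. A **corner rule** is a collection of *patterns*, each a set of symbols from $I,U,P,Q,\overline I,\overline U,\overline P,\overline Q$. A family **obeys** the rule if each crossing pair of members can be ordered so that all sets of some pattern are members.

**Proposition 2.6.** *A corner rule guarantees that every family obeying it contains a tree-composition of each set it separates if and only if every pattern includes one of the seven pairs in (R1)–(R4).*

**Proof.** Sufficiency follows from Theorem 2.1. Let $\pi$ be a pattern that includes none of the seven pairs. On $\{i,p,q,o\}$, take $A=ip$, $B=iq$ and the sets named by $\pi$. This family obeys the rule and separates $U$ and $I$.

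If $\pi$ avoids $U,P,Q$, then every subfamily separating $U$ contains both $A$ and $B$. If $\pi$ avoids $I,\overline P,\overline Q$, the same holds for $I$. In either case a required tree-composition is missing.

If $\pi$ meets both triples, then by symmetry we may assume that it contains $P$ and $\overline P$. This forces $\pi\subseteq\{P,\overline P,\overline I,\overline U\}$. On $\{0,1,2,3,4\}$, take

$$\mathcal F=\{01,\ 123,\ 12,\ 034,\ 34,\ 012,\ 0,\ 2,\ 4,\ \overline0,\ \overline1,\ \overline3\}.$$

Its crossing pairs are $(01,123)$, $(01,12)$, $(034,01)$, $(123,34)$ and $(012,123)$. For each of them, $P,\overline P,\overline I,\overline U$ are members. The family separates $Z=13$. However, its only $1\overline2$-set is $01$, its only $3\overline4$-set is $123$, and these two sets cross. $\square$

Interval orders cannot be replaced by a larger class of relations, even for crossing families.

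**Proposition 2.7.** *Let $|V|\ge6$, and let $\prec$ be an irreflexive relation that is not an interval order. Then there is a crossing family that separates $\prec$ but has no cross-free subfamily doing so.*

**Proof.** There are $s\prec t$ and $s'\prec t'$ with $s\not\prec t'$ and $s'\not\prec t$. The sets $\{t,s'\}$ and $\{t',s\}$ are disjoint. Choose $i$ outside both, and put $A=\{i,t,s'\}$ and $B=\{i,t',s\}$. These sets cross, since $|V|\ge6$.

Take $A$, $B$, $A\cup B$, all singletons other than $t,t'$, and all complements of singletons other than $\overline s,\overline{s'}$. This is a crossing family separating $\prec$. Its only $t\overline s$-set is $A$, and its only $t'\overline{s'}$-set is $B$. $\square$

### 2.2 Finding the subfamily

**Theorem 2.8.** *Let a locally uncrossable family $\mathcal F$ separate an interval order $\prec$. A cross-free subfamily separating $\prec$ can be found*

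*(i) in polynomial time, if $\mathcal F$ is given as a list;*

*(ii) in time polynomial in $n=|V|$, if every crossing pair satisfies one of (R1)–(R4), and we are given a membership oracle and a $t\overline s$-set of $\mathcal F$ for each $s\prec t$.*

**Proof.** (i) If $\mathcal H$ is locally uncrossable, then so is $\mathcal H_X$. Indeed, by (1), two crossing members of $\mathcal H_X$ leave the same side of $X$ unsplit, and so do all their Boolean combinations.

Start with $\mathcal H=\mathcal F$ and scan its members once. If $X$ is still present and $\mathcal H_X$ separates $\prec$, mark $X$ and replace $\mathcal H$ by $\mathcal H_X$. The marked sets form a cross-free family.

By Theorem 2.1, the final $\mathcal H$ has a cross-free separating subfamily $\mathcal C$. Every $X\in\mathcal C$ was marked, because $\mathcal C\subseteq\mathcal H_X$ held when $X$ was scanned. So the marked sets separate $\prec$.

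The same scan finds a cross-free subfamily whose cone contains a given rational vector from the cone of $\mathcal H$. The tests are then linear programs, and we apply Theorem 2.1(b) to a positive multiple of the vector.

(ii) The proof of (a) $\Rightarrow$ (c) computes a representation of (6) by at most $n^2$ weighted members. We add these terms one at a time, as at the end of the proof of (a) $\Rightarrow$ (b), but with weights in place of repetitions. Before each addition, linear programming expresses the current partial sum by at most $n$ pairwise non-crossing members $C_i$, with rational weights of polynomial size.

It remains to carry out one step from $\mathcal D_{i-1}$ to $\mathcal D_i$. By part (i), it is enough to list a locally uncrossable family $\mathcal H$ of polynomial size with $\mathcal D_{i-1}\cup\{C_i\}\subseteq\mathcal H\subseteq\mathcal F/\mathcal P_i$.

We may assume that $C_i$ crosses some member of $\mathcal D_{i-1}$. Then $W_i$ consists of two classes $x,y$, and the members crossing it have sides $xL_1\subset\dots\subset xL_k$. Arrange the blocks

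$$x,\quad L_1,\quad L_2-L_1,\quad\dots,\quad\overline{W_i}-L_k,\quad y$$

on a circle. Let $\mathcal H$ consist of $\mathcal D_{i-1}$ and all members of $\mathcal F$ that are unions of consecutive blocks. It has $O(n^2)$ members, since a cross-free family has $O(n)$, and the oracle lists them.

By (1), a member of $\mathcal D_{i-1}$ that does not cross $C_i$ has a side inside one block. It therefore crosses nothing in $\mathcal H$. All other members of $\mathcal H$ are circular intervals. For two crossing circular intervals, the sets in (R1)–(R4) are circular intervals too. Hence $\mathcal H$ is locally uncrossable. $\square$

We do not know whether (ii) remains true when (R5) and (R6) are allowed.

## 3 The full truncation

Let $b:2^V\to\mathbb R\cup\{\infty\}$ satisfy $b(\emptyset)=b(V)=0$. We call $b$ **locally uncrossable** if each crossing pair with finite values can be ordered so that $b(A)+b(B)$ is at least the minimum of

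$$\begin{array}{ll}
b(I)+b(U), & b(B)+b(I)+b(P),\\[2pt]
b(B)+b(U)+b(\overline Q), & 2b(B)+b(P)+b(\overline Q),\\[2pt]
2b(I)+2b(P\cup Q)+b(\overline P)+b(\overline Q),\quad & 2b(U)+2b(\overline{P\cup Q})+b(P)+b(Q).
\end{array}$$

Crossing submodularity allows only the first expression.

Write $\tilde m(X)=\sum_{v\in X}m(v)$ and $b(\mathcal T)=\sum_{X\in\mathcal T}b(X)$. Put

$$\mathbf B(b)=\{m\in\mathbb R^V:\tilde m(V)=0,\ \tilde m\le b\}.$$

For $m\in\mathbf B(b)$, a non-empty proper subset $X$ is **tight** if $\tilde m(X)=b(X)$.

When $b$ is replaced by $\tilde m$, each of the six expressions equals $\tilde m(A)+\tilde m(B)$. So if $A$ and $B$ are tight, all sets in a minimizing expression are tight. Hence *the tight sets of a locally uncrossable function form a locally uncrossable family*. This lets us extend the formula of [5], following the proof of [6, Theorem 3.2].

**Theorem 3.1.** *Let $b$ be locally uncrossable with $\mathbf B(b)\ne\emptyset$, and put $b^\downarrow(Z)=\sup\{\tilde m(Z):m\in\mathbf B(b)\}$. Then $b^\downarrow$ is submodular, $\mathbf B(b^\downarrow)=\mathbf B(b)$, and for $\emptyset\ne Z\subsetneq V$,*

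$$b^\downarrow(Z)=\min\{b(\mathcal T):\mathcal T\text{ is a tree-composition of }Z\}.$$

**Proof.** The polyhedra are equal because $\tilde m\le b^\downarrow\le b$ for all $m\in\mathbf B(b)$. Every tree-composition $\mathcal T$ of $Z$ satisfies $b^\downarrow(Z)\le b(\mathcal T)$, since its vectors sum to $[Z]$. This proves the formula when $b^\downarrow(Z)=\infty$.

Suppose that $m$ maximizes $c\cdot m$ over $\mathbf B(b)$, and that $c(t)>c(s)$ for all $t\in Z$ and $s\notin Z$. The tight sets separate $Z$, since otherwise we could move a small amount from some $m(s)$ to some $m(t)$. Theorem 2.1 gives a tight tree-composition $\mathcal T$ of $Z$. Consequently

$$\tilde m(Z)=b(\mathcal T)=b^\downarrow(Z).\tag{7}$$

Taking $c=\chi_Z$ proves the formula when $b^\downarrow(Z)$ is finite.

If $b^\downarrow(X)$ and $b^\downarrow(Y)$ are finite, take a maximizer $m$ for $c=\chi_X+\chi_Y$. The equality $\tilde m(Z)=b^\downarrow(Z)$ holds for $Z=X\cap Y$ and $Z=X\cup Y$, by (7) or because $Z\in\{\emptyset,V\}$. Therefore

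$$b^\downarrow(X\cap Y)+b^\downarrow(X\cup Y)=\tilde m(X)+\tilde m(Y)\le b^\downarrow(X)+b^\downarrow(Y).\qquad\square$$

## 4 Feasible flows

Let $(V,E)$ be a digraph, with bounds $f:E\to\mathbb Z\cup\{-\infty\}$ and $g:E\to\mathbb Z\cup\{\infty\}$ such that $f\le g$. Write $\rho_z(Z)$ and $\delta_z(Z)$ for the sums of $z$ over the edges entering and leaving $Z$, respectively.

**Theorem 4.1.** *If $b$ is integer-valued and locally uncrossable, then the system*

$$f\le z\le g,\qquad \rho_z(Z)-\delta_z(Z)\le b(Z)\quad(\emptyset\ne Z\subsetneq V)$$

*is totally dual integral. If $\mathbf B(b)\ne\emptyset$, it has an integer solution if and only if $\rho_f(Z)-\delta_g(Z)\le b(\mathcal T)$ for every $\emptyset\ne Z\subsetneq V$ and every tree-composition $\mathcal T$ of $Z$.*

**Proof.** Fix an integer objective with a finite optimum. Take an optimal $z$ and a rational optimal dual solution, with multiplier $y_Z$ for the set $Z$. The net inflows of $z$ form a vector of $\mathbf B(b)$, and $y$ is supported on its tight sets.

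Clear denominators and apply Theorem 2.1(b). This gives $y'\ge0$, supported on a cross-free family of tight sets, with $\sum y'_Z[Z]=\sum y_Z[Z]$. The row of $Z$ has entry $\chi_Z(v)-\chi_Z(u)$ at the edge $uv$, so it depends linearly on $[Z]$. Replacing $y$ by $y'$ therefore preserves dual feasibility and complementary slackness.

The rows of a cross-free family form a totally unimodular matrix [2]. Hence the dual program restricted to this family and the bounds has an integer optimal solution, which is also optimal for the full dual.

For the second statement, Theorem 3.1 lets us replace $b$ by the integer-valued submodular function $b^\downarrow$. For such a function, Frank [4] proved that an integer solution exists exactly when $\rho_f-\delta_g\le b^\downarrow$. The formula of Theorem 3.1 completes the proof. $\square$

## 5 Small cuts

Let $\rho$ and $\delta$ be the in-degree and out-degree functions of a digraph. Let $\lambda(s,t)$ be the maximum number of edge-disjoint directed paths from $s$ to $t$.

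The sets of in-degree at most $k$ need not form a crossing family or be closed under complementation. For example, take $k=1$ and the directed path $1,2,3,4,5$. The crossing sets $234$ and $124$ qualify, while $24$ and $35$ do not. The next theorem covers this example, and every digraph with an Euler trail.

**Theorem 5.1.** *Suppose that $|\rho(X)-\delta(X)|\le1$ for all $X\subseteq V$. Then, for every integer $k$, the non-empty proper subsets of in-degree at most $k$ form a locally uncrossable family. Moreover, for $\emptyset\ne Z\subsetneq V$,*

$$\max_{s\notin Z,\ t\in Z}\lambda(s,t)=\min\Bigl\{\max_{X\in\mathcal T}\rho(X):\mathcal T\text{ is a tree-composition of }Z\Bigr\}.$$

**Proof.** Let $A,B$ be crossing members. By submodularity, $I$ or $U$ is a member. If $e$ is the number of edges between $I$ and $\overline U$ in either direction, counting edges gives

$$\rho(A)+\rho(B)=\rho(P)+\rho(Q)+e+\rho(I)-\delta(I).$$

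Hence $\rho(P)+\rho(Q)\le2k+1$, and $P$ or $Q$ is a member. The same argument for $\overline A,\overline B$ in the reversed digraph shows that $\overline P$ or $\overline Q$ is a member. So (R2) or (R3) holds.

Now let $k$ be the left-hand side of the formula. By Menger's theorem, the sets of in-degree at most $k$ separate $Z$. They contain a tree-composition of $Z$ by Theorem 2.1. The reverse inequality holds because every tree-composition of $Z$ separates $Z$. $\square$

The bound $1$ cannot be raised to $2$. Take the edges $op,po,oq,qo,ip,iq$ and $Z=\{i,p,q\}$. The left-hand side is $1$, and the tree-compositions of $Z$ are its partitions. The only non-empty subsets of $Z$ with in-degree at most $1$ are $\{i\}$, $\{i,p\}$ and $\{i,q\}$, and no partition of $Z$ consists of these.

## References

[1] I. Bansal, J. Cheriyan, L. Grout and S. Ibrahimpur. Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions. *Algorithmica*, 86, 2024.

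[2] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

[3] C. Elbracht, J. Kneip and M. Teegen. Trees of tangles in abstract separation systems. *J. Comb. Theory, Ser. A*, 180, 2021. arXiv:1909.09030.

[4] A. Frank. Finding feasible vectors of Edmonds–Giles polyhedra. *J. Comb. Theory, Ser. B*, 36:221–239, 1984.

[5] A. Frank. Orientations of graphs and submodular flows. *Congressus Numerantium*, 113:111–142, 1996.

[6] A. Frank and Cs. Király. Tree-compositions and submodular flows. Technical Report TR-2010-12, Egerváry Research Group, Budapest, 2010. See also: Tree-compositions and orientations. *Operations Research Letters*, 41:336–342, 2013.

[7] A. Frank, T. Király, J. Pap and D. Pritchard. Characterizing and recognizing generalized polymatroids. *Mathematical Programming*, 146:245–273, 2014.

[8] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. Soc. Indust. Appl. Math.*, 9:551–570, 1961.

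[9] H. Hirai. On uncrossing games for skew-supermodular functions. arXiv:1509.08575.

[10] A. V. Karzanov. How to tidy up a symmetric set-system by use of uncrossing operations. *Theoretical Computer Science*, 157:215–225, 1996.

[11] A. Schrijver. Proving total dual integrality with cross-free families – a general framework. *Mathematical Programming*, 29:15–27, 1984.
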